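# Regression with a vanishing random design: exact minimax asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimax $\mathbb L^p$ risk over uniformly bounded Besov balls $B^s_{\pi,r}$ in Gaussian regression on $[0,1]$ with a known design density $g$. For $p<(2s+1)\min(\pi,r)$ and every $g$, we find the limit of this risk multiplied by $n^{sp/(2s+1)}$. The limit is given by a variational formula, and it is finite if and only if $1/g$ belongs to an explicit Lorentz space. Within this range, for Hölder–Zygmund balls, Slobodeckij balls and the case $\pi=p$, the only effect of the design is to divide the sample size by a Lebesgue norm of $1/g$. For $s>1/\pi$, we also treat densities that degenerate only at the origin and vary regularly there, with an index above the critical one. For these we obtain the slower rate and a variational formula for its exact constant.

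**Key words:** random design, vanishing density, exact minimax constant, Besov spaces, Lorentz spaces.

**AMS subject classification:** 62G08, 62G20, 62C20.

## 1 Motivation

The data are independent pairs $(X_i,Y_i)$ with

$$Y_i=f(X_i)+\xi_i,\qquad i=1,\dots,n. \tag{1.1}$$

The $X_i$ have a known density $g$ on $[0,1]$, and the errors $\xi_i$ are standard normal and independent of the $X_i$. For $1\le p<\infty$ and a uniformly bounded Besov ball $\mathcal B=B^s_{\pi,r}(L)$, put

$$\mathcal R_n=\inf_{\hat f}\sup_{f\in\mathcal B}\mathbb E\int_0^1|\hat f-f|^p,\qquad \alpha=\frac{s}{2s+1},\qquad p_0=\frac{p}{2s+1}.$$

Chesneau (2006, Theorem 3.1) proved that $\mathcal R_n\asymp n^{-\alpha p}$ when $\pi\ge p$ and

$$1/g\in\mathbb L^{\max(p,2)-1}. \tag{1.2}$$

He also gave a lower bound showing that this rate fails for $g(x)=(\sigma+1)x^\sigma$ with $\sigma$ large.

Rates under vanishing designs have since been studied in several settings. Antoniadis, Pensky and Sapatinas (2014) treated $p=2$ and isolated zeros. For polynomial zeros they located the critical order and obtained the rates adaptively, up to logarithmic factors. Pointwise and uniform losses were considered by Gaïffas (2005, 2009). For Hölder classes and quadratic loss, see Xiang, Zhou and Yang (2026) and the references there on power-law designs. Zamolodtchikov (2026) relates the rate to negative moments of the design density, for $s\le1$, under a local mass condition and up to logarithms.

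Exact constants go back to Pinsker (1980) for quadratic loss on ellipsoids. Efromovich (1996) extended that result to random designs, and Donoho and Johnstone (1998) treated quadratic loss on wavelet Besov bodies. For the supremum norm see Korostelev (1993) and Bertin (2004).

We determine how a design that may vanish enters the exact asymptotics of the $\mathbb L^p$ risk.

- For $p_0<\min(\pi,r)$, Theorem 3.1 shows that $n^{\alpha p}\mathcal R_n\to L^{p_0}\mathcal C(g)\in(0,\infty]$ for every density $g$. No regularity of $g$ or of its zero set is needed. The theorem also gives a finite limit in all the cases covered by Chesneau's Theorem 3.1.
- In the same range, Theorem 3.2 shows that $\mathcal C(g)$ is comparable to a power of a Lorentz norm of $1/g$. This replaces (1.2) by a necessary and sufficient condition. For three families of balls we compute $\mathcal C(g)/\mathcal C(1)$ exactly.
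- For $s>1/\pi$, Theorem 3.3 gives the exact asymptotics when $g$ degenerates only at the origin, where it is regularly varying with a supercritical index. This holds for all $p$, $\pi$ and $r$.

Several tools are borrowed. Thresholds that grow with the level come from Delyon and Juditsky (1996) and Lepski, Mammen and Spokoiny (1997). Priors that concentrate on the ball are Pinsker's device, and the scaling arguments are in the spirit of Donoho and Low (1992). The last stage of the estimator for Theorem 3.1 is a compound decision rule in the sense of Robbins (1951). Zhang (2005) used such rules for exact minimaxity in wavelet models.

Section 2 defines the function spaces and the constants. Section 3 states and proves the theorems. Section 4 proves the auxiliary results.

## 2 Function spaces and limiting constants

We fix $1\le p<\infty$, $1\le\pi,r\le\infty$, an integer $N>s>0$, and $L,M>0$. Constants $C,c>0$ depend only on these parameters, and subscripts indicate further dependence. Terms $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$. They are uniform in $f$ but may depend on all objects already fixed. Formulas involving $\pi$ or $r$ are modified as usual when these are infinite. Lebesgue measure is written $|A|$.

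### 2.1 Function spaces

Let $\Delta^m_uf(x)=\sum_{l=0}^m\binom ml(-1)^lf(x+lu)$ and $\Delta_u=\Delta^N_u$. The norm of a difference is taken over the points where it is defined. Put $\omega_m(f,t)=\sup_{0<u\le t}\|\Delta_u^mf\|_\pi$.

**Definition 2.1 (Besov balls).** The ball $\mathcal B=B^s_{\pi,r}(L)$ consists of the functions on $[0,1]$ such that

$$\big\|t^{-s}\omega_N(f,t)\big\|_{\mathbb L^r((0,1),dt/t)}\le L,\qquad \|f\|_\infty\le M.$$

When $r=\pi<\infty$ we also allow the *Slobodeckij convention*, in which $\omega_N(f,t)$ is replaced by $\|\Delta_tf\|_\pi$.

The first convention is Chesneau's. His constants depend on $\|f\|_\infty$, so we have made its bound part of the class. Our limits do not depend on $M$.

We use four classical facts. For the first three see DeVore and Lorentz (1993, Chapters 2 and 6). The fourth is the Besov embedding theorem.

- **(F1)** For $0<t\le1$ one can write $f=f_1+f_2$ with $\|f_1\|_\pi+t^N\|f_2^{(N)}\|_\pi\le C\omega_N(f,t)$.
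- **(F2)** (Marchaud's inequality.) On an interval of length between $1/2$ and $1$, for $1\le m<N$ and $0<u\le1$,
$$\omega_m(f,u)\le Cu^m\Big(\|f\|_\pi+\int_u^\infty\omega_N(f,t)t^{-m-1}dt\Big).$$
- **(F3)** In either convention, the seminorm is equivalent to the $\ell^r$ norm of $(2^{js}\omega_N(f,2^{-j}))_{j\ge0}$.
- **(F4)** If $s>1/\pi$, $\pi_1\ge\pi$ and $s_1=s-1/\pi+1/\pi_1$, then $\mathcal B$ lies in a ball of $B^{s_1}_{\pi_1,\infty}$. In particular, $\mathcal B$ is then equicontinuous.

For a nonnegative function $D$ on $(0,\infty)$, set

$$\Phi(D)=\Big\|t^{-s}\sup_{u\le t}D(u)\Big\|_{\mathbb L^r((0,\infty),dt/t)},$$

with $D(t)$ in place of the supremum in the Slobodeckij convention. This functional is monotone, subadditive and homogeneous, and $\Phi(D(\cdot/t))=t^{-s}\Phi(D)$. Let $\Lambda(u)=\min(u,1)^N$. Since $0<s<N$, Young's inequality gives, for $\beta_k\ge0$,

$$\Phi\Big(\sum_k\beta_kt_k^s\Lambda(\cdot/t_k)\Big)\le C\|\beta\|_{\ell^r}\quad\text{if the integers }\lfloor\log_2t_k\rfloor\text{ are distinct.} \tag{2.1}$$

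For $0<q,v<\infty$, the Lorentz space $\mathbb L^{q,v}$ is defined by the quasi-norm

$$\|u\|_{q,v}=\Big(\sum_{k\in\mathbb Z}\big(2^k\,|\{|u|>2^k\}|^{1/q}\big)^v\Big)^{1/v}.$$

It increases with $v$, and $\mathbb L^{q,q}=\mathbb L^q$. If $u$ is finite almost everywhere, the sets $\{2^k\le|u|<2^{k+1}\}$ give an equivalent quasi-norm.

### 2.2 Limiting constants

Let $\Pi$ be a finitely supported prior on bounded functions with bounded support in $[0,\infty)$. Let $\Gamma$ be a positive semidefinite matrix indexed by its atoms. With $\zeta$ a standard normal vector, put

$$\mathsf b_\Pi(\Gamma)=\mathbb E\int_0^\infty\min_{z\in\mathbb R}\sum_F\Pi(F)\,|z-F(y)|^p\exp\Big((\Gamma^{1/2}\zeta)_F-\tfrac12\Gamma_{FF}\Big)\,dy .$$

This is the Bayes risk for the loss $\|\hat F-F\|_p^p$ in any standard Gaussian shift experiment whose means have Gram matrix $\Gamma$. It is continuous in $\Gamma$ by dominated convergence.

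A *pattern law* is a period $T>0$ together with a finitely supported probability $\Pi$ on $C_c^\infty(0,T)$. Its *tiling* is $\bar F=\sum_{m\in\mathbb Z}F_m(\cdot-mT)$, where the $F_m$ are independent with law $\Pi$. With $U$ independent and uniform on $(0,T)$, define

$$D_\Pi(u)=\|\Delta_u\bar F(U)\|_{\mathbb L^\pi(\mathbb P)},\qquad \mathsf B(\Pi,\lambda)=\frac1T\,\mathsf b_\Pi\Big(\big(\lambda\textstyle\int FF'\big)_{F,F'}\Big).$$

Here and below, $F$ and $F'$ in a Gram matrix denote two atoms. Thus $\mathsf B(\Pi,\lambda)$ is the Bayes risk per unit length in white noise of variance $1/\lambda$, and it is nonincreasing in $\lambda$.

**Definition 2.2.** A *scheme* for $g$ is a finite family $(A_i,\lambda_i,\Pi_i)$. The $A_i\subset[0,1]$ are disjoint sets of positive measure, the $\lambda_i>0$ satisfy $g\le\lambda_i$ on $A_i$, and the $\Pi_i$ are pattern laws. Its value and cost are

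$$\mathrm{val}=\sum_i|A_i|\,\mathsf B(\Pi_i,\lambda_i),\qquad \mathrm{cost}=\Phi(D),\quad\text{where } D=\Big(\sum_i|A_i|D_{\Pi_i}^\pi\Big)^{1/\pi}.$$

We set $\mathcal C(g)=\sup\{\mathrm{val}:\mathrm{cost}\le1\}$.

Let $\Pi^{a,t}$ be the law of $aF(\cdot/t)$, with period $tT$. Then

$$\mathsf B(\Pi^{a,t},\lambda)=a^p\,\mathsf B(\Pi,a^2t\lambda),\qquad D_{\Pi^{a,t}}=aD_\Pi(\cdot/t). \tag{2.2}$$

Taking $a^2t=1$ multiplies values by $a^p$ and costs by $a^{2s+1}$. Hence

$$\sup\{\mathrm{val}:\mathrm{cost}\le l\}=l^{p_0}\mathcal C(g),\qquad l>0. \tag{2.3}$$

Fix a pattern law $\Pi_0$ that is uniform on two opposite nonzero functions. Its Bayes risk is positive, so $\mathcal C(g)>0$.

**Definition 2.3.** For $F$ on $[0,\infty)$ let $|F|_*=\Phi(u\mapsto\|\Delta_uF\|_\pi)$. For $\sigma>0$, set

$$\mathcal K_\sigma(L)=\sup_\Pi\ \mathsf b_\Pi\Big(\big(\textstyle\int_0^\infty F(y)F'(y)\,y^\sigma dy\big)_{F,F'}\Big).$$

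The supremum is over finitely supported priors on smooth functions on $[0,\infty)$ with bounded support and $|F|_*\le L$.

The map $F\mapsto t^{-(1+\sigma)/2}F(\cdot/t)$ preserves this Gram matrix. When $s'=s-1/\pi>0$, it gives

$$\mathcal K_\sigma(L)=L^{\frac{p(1+\sigma)-2}{2s'+1+\sigma}}\,\mathcal K_\sigma(1). \tag{2.4}$$

## 3 Minimax study over Besov balls

Put $r_*=r$ if $\pi\ne p$, and $r_*=p$ if $\pi=p$. Whenever the right-hand sides are positive, define $q$ and $v$ by

$$\frac1q=\frac{2s+1-p/\pi}{sp},\qquad \frac1v=\frac{2s+1-p/r_*}{sp}.$$

Equivalently, $\alpha p/q=1-p_0/\pi$ and $\alpha p/v=1-p_0/r_*$.

**Theorem 3.1.** *Let $p_0<\pi$. Suppose that either*

*(i) $p_0<r_*$ and $g$ is any density, or*

*(ii) $p_0\ge r_*$ and $1/g\in\mathbb L^{q,v'}$ for some $v'<\infty$.*

*Then*

$$\lim_{n\to\infty}n^{\alpha p}\mathcal R_n=L^{p_0}\,\mathcal C(g)\in(0,\infty].$$

*In case (ii) the limit is finite.*

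**Theorem 3.2.** *Let $p_0<\min(\pi,r_*)$. For every density $g$,*

$$c\,\|1/g\|_{q,v}^{\alpha p}\le\mathcal C(g)\le C\,\|1/g\|_{q,v}^{\alpha p}. \tag{3.1}$$

*In particular, $\mathcal R_n\asymp n^{-\alpha p}$ if and only if $1/g\in\mathbb L^{q,v}$. If moreover $\pi=p$, or $\pi=r=\infty$, or the Slobodeckij convention is used, then*

$$\mathcal C(g)=\mathcal C(1)\Big(\int_0^1g^{-q}\Big)^{\alpha p/q}. \tag{3.2}$$

**Theorem 3.3.** *Let $s'=s-1/\pi>0$, with no other restriction on $p,\pi,r$. Suppose that $g$ is bounded away from zero on $[x_0,1]$ for every $x_0>0$, and is regularly varying at $0$ with index*

$$\sigma>\max\Big(0,\frac{2s+1-p/\pi}{sp}\Big).$$

*Let $h_n\to0$ satisfy $nh_n^{2s'+1}g(h_n)\to1$. Then $0<\mathcal K_\sigma(L)<\infty$ and*

$$\mathcal R_n=(1+o(1))\,\mathcal K_\sigma(L)\,h_n^{s'p+1}.$$

**Remark 3.1.** If $\pi=p$, then $q=v=p/2$. If $\pi>p$, then $q<p/2$. So for $\pi\ge p$, condition (1.2) gives a finite limit for every $s$ and $r$, and it is necessary only when $p=\pi=2$. The condition $p_0<\pi$ is Chesneau's condition $\epsilon>0$, so the first case of his Theorem 3.2 is sharpened as well.

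**Remark 3.2.** Under (3.2), $n$ observations from $g$ are asymptotically worth $n/\|1/g\|_q$ uniform observations. By Jensen's inequality, the uniform design is then the only optimal one. For $p=\pi=2$ the divisor is $\int1/g$, as in Efromovich (1996).

For $\pi\ne p$, the index $r$ can decide whether the usual rate holds. In the range of Theorem 3.2, a density $g(x)\asymp x^{1/q}\log^b(e/x)$ gives the rate $n^{-\alpha p}$ exactly when $bv>1$.

**Remark 3.3.** For $g(x)=(\sigma+1)x^\sigma$, one can take $h_n=((\sigma+1)n)^{-1/(2s'+1+\sigma)}$. The exponent in the proof of Chesneau's Proposition 3.1 is therefore the true one throughout the range of Theorem 3.3, with no logarithmic factor. At $\sigma=1/q$, and for $p_0<\min(\pi,r_*)$, Theorems 3.1 and 3.2 give $n^{\alpha p}\mathcal R_n\to\infty$. We do not determine the exact growth at this critical index, and we do not evaluate $\mathcal C(1)$ or $\mathcal K_\sigma(1)$ in closed form.

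### 3.1 Proofs of Theorems 3.1, 3.2 and 3.3

The upper bounds start from preliminary estimators with uniformly integrable losses. Randomized estimators are allowed, because averaging out the randomization cannot increase the $\mathbb L^p$ risk.

**Proposition 3.1 (Preliminary estimators).**

*(a) Let $p_0<\min(\pi,r_*)$ and $1/g\in\mathbb L^{q,v}$. There are estimators with $|\tilde f|\le M$ such that $e=n^\alpha(f-\tilde f)$ satisfies*

$$\sup_{f\in\mathcal B}\mathbb E\|e\|_p^p\le C\|1/g\|_{q,v}^{\alpha p},\qquad \lim_{Q\to\infty}\limsup_n\sup_{f\in\mathcal B}\mathbb E\int|e|^p1_{\{|e|>Q\}}=0.$$

*(b) Under the assumptions of Theorem 3.3, there are estimators with $|\tilde f|\le M$ such that $e=h_n^{-s'}(f-\tilde f)$ satisfies $\mathbb E\|e\|_p^p=O(h_n)$ and*

$$\lim_{Q\to\infty}\limsup_n\sup_{f\in\mathcal B}\frac1{h_n}\mathbb E\int|e(x)|^p1_{\{|e(x)|>Q\text{ or }x>Qh_n\}}dx=0.$$

**Proof of Theorem 3.1.** *Proof of the upper bound.* In case (i), assume for now that $1/g\in\mathbb L^{q,v}$. In case (ii), choose $r'>p_0$ so close to $p_0$ that the corresponding $v$ exceeds $v'$. By (F3), $\mathcal B$ lies in a ball of $B^s_{\pi,r'}$. So in both cases Proposition 3.1(a) is available, and $g>0$ almost everywhere.

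*Step 1: reduction to a bounded loss.* Fix $\varrho\in(0,1/2)$ and compute $\tilde f$ from the first $\lfloor\varrho n\rfloor$ observations. The other $n'$ observations form the second sample. Put

$$h=(n')^{-1/(2s+1)},\qquad\varepsilon=h^s,\qquad e=(f-\tilde f)/\varepsilon,$$

so that $n'h\varepsilon^2=1$.

Fix $Q\ge1$ and let $\mathcal L(z)=\min(|z|,2Q)^p$. Given an estimator $\check f$, let $\hat f$ be its pointwise projection onto $[\tilde f-Q\varepsilon,\tilde f+Q\varepsilon]$. Then

$$\varepsilon^{-p}|\hat f-f|^p\le\mathcal L\big((\check f-f)/\varepsilon\big)+2^p|e|^p1_{\{|e|>Q\}}. \tag{3.3}$$

For each $\delta\in(0,1/10)$ we construct $\check f$ such that

$$\mathbb E\int_0^1\mathcal L\big((\check f-f)/\varepsilon\big)\le(1+C\delta)(L+2\delta)^{p_0}\mathcal C(g)+C_Q\delta+o(1). \tag{3.4}$$

The upper bound follows on letting, in this order, $n\to\infty$, $\delta\to0$, $Q\to\infty$ and $\varrho\to0$.

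*Step 2: cutting into cells.* The next lemma localizes $f$ with almost no increase of its seminorm. Put $\theta=\delta/(2N)$.

**Lemma 3.1 (Localization).** *For small $H>0$, let $\chi_H:[0,\infty)\to[0,1]$ be smooth, vanish on $[1-\delta H,\infty)$, and satisfy $|\chi_H^{(m)}|\le C_\delta H^{-m}$ for $m\le N$. There is $\phi\in C_c^\infty(0,\delta/2)$, independent of $H$, with the following property. Put*

$$Sf(x)=\int\phi(z)f(x+Hz)\,dz,\qquad w=\chi_H(f-Sf),\qquad \Omega(u)=\begin{cases}\|\Delta_uw\|_\pi,&u\le\theta H,\\ 2^N\|w\|_\pi,&u>\theta H.\end{cases}$$

*For all sufficiently small $H$ and all $f\in\mathcal B$,*

$$\Phi(\Omega)\le L+\delta,\qquad\|w\|_\pi\le CH^s,\qquad\|\Delta^1_uw\|_\pi\le C_\delta H^s(u/H)^{s/N}\quad(u\le\theta H).$$

Take a smooth $\chi$ with values in $[0,1]$, supported in $[\delta,1-\delta]$ and equal to $1$ on $[2\delta,1-2\delta]$. Let $H=Th$, where $T\ge1$ is fixed below. The *cells* are the intervals $I=[x_I,x_I+H)\subset[0,1]$ with $x_I\in H\mathbb Z$. Apply the lemma with $\chi_H(x)=\sum_I\chi((x-x_I)/H)$.

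For $0<y<T$ define

$$G_I(y)=\varepsilon^{-1}\big(\chi_H(f-S\tilde f)\big)(x_I+hy)=W_I(y)+R_I(y),$$

where $W_I(y)=\varepsilon^{-1}w(x_I+hy)$ and $R_I(y)=(\chi_HSe)(x_I+hy)$. Extend these functions by zero to $\mathbb R$.

Call $I$ *good* if $\int_I|e|\le Q_1H$ and $\int_I|w|\le Q_1H^{s+1}$. By Markov's inequality we can choose $Q_1$, independently of $T$ and $f$, so that for large $n$:

- the expected total length of the cells that are not good is at most $\delta$;
- the event $\mathcal E=\{\|e\|_1\le Q_1\}$ has probability at least $1-\delta$.

The function $R_I$ depends only on the values of $e$ in $I$. Differentiating the kernel of $S$ gives, on good cells,

$$\|R_I^{(m)}\|_\infty\le C_\delta Q_1T^{-m},\qquad 0\le m\le N. \tag{3.5}$$

Write $\Delta_u^*F=\Delta_uF$ for $u\le\theta T$, and $\Delta_u^*F=2^NF$ for $u>\theta T$. Any $R$ that satisfies (3.5) with twice the constant obeys

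$$\|\Delta_u^*R\|_\infty\le C'_\delta Q_1\Lambda(u/T). \tag{3.6}$$

Fix $T$ so large that $C'_\delta Q_1T^{-s}\Phi(\Lambda)\le\delta$.

*Step 3: passage to finite dimension.* Let $\varphi$ be a smooth probability density supported in $(0,1)$, and let $\varphi_\kappa=\kappa^{-1}\varphi(\cdot/\kappa)$ with $\kappa\le\theta T$. By Lemma 3.1 and (3.5),

$$h\sum_{I\text{ good}}\|\varphi_\kappa*G_I-G_I\|_1\le C_\delta T^s(\kappa/T)^{s/N}+C_\delta Q_1\kappa/T.$$

Fix $\kappa$ so that this is at most $\delta/2$. Let $[z]$ be the point nearest to $z$ in a finite grid of $[\delta T,(1-\delta)T]$, and put

$$PG=\int_{\delta T}^{(1-\delta)T}\varphi_\kappa(\cdot-[z])\,G(z)\,dz,\qquad F_I=PG_I.$$

The operator $P$ takes values in the finite-dimensional space $V$ spanned by the $\varphi_\kappa(\cdot-[z])$. We give $V$ the $\mathbb L^2$ norm. Its elements are smooth and supported in $[\delta T,(1-\delta/2)T]$.

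For $G$ supported in $[\delta T,(1-\delta)T]$ we have $\|PG-\varphi_\kappa*G\|_{C^N}\le\eta\|G\|_1$, where $\eta\to0$ with the mesh. On good cells $\|G_I\|_1\le TQ_1(T^s+C_\delta)$. We can therefore fix the grid, independently of $n$ and $f$, so that

$$\|P\|_{\mathbb L^2\to\mathbb L^2}\le1+\delta,\qquad h\sum_{I\text{ good}}\|F_I-G_I\|_1\le\delta, \tag{3.7}$$

and so that, on good cells, $F_I-\varphi_\kappa*W_I$ satisfies (3.5) with twice the constant.

The functions $\Delta_u^*F_I$, $\Delta_u^*W_I$ and $\Delta_u^*(\varphi_\kappa*W_I)$ are supported in $[0,T]$, and convolution with $\varphi_\kappa$ contracts $\mathbb L^\pi$. By (3.6),

$$D^*(u):=\Big(h\sum_{I\text{ good}}\|\Delta_u^*F_I\|_\pi^\pi\Big)^{1/\pi}\le h^{-s}\Omega(hu)+C'_\delta Q_1\Lambda(u/T).$$

Consequently

$$\Phi(D^*)\le L+2\delta. \tag{3.8}$$

*Step 4: Gaussian observations of the $F_I$.* Choose finitely many disjoint sets $K_i$ of positive measure, with total measure at least $1-\delta$, and numbers $\lambda_i>0$ such that $\lambda_i/(1+\delta)\le g\le\lambda_i$ on $K_i$. A cell has *class* $i$ if $|I\cap K_i|>H/2$. Let $U_i$ be the union of these cells. By Lebesgue's density theorem, $|U_i\triangle K_i|\to0$.

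Put $\psi_z=\chi(z/T)\varphi_\kappa(\cdot-[z])\in V$. For $I$ of class $i$, compute from the second sample

$$Z_I^0=\frac1\varepsilon\int_0^T\psi_z\,(\tilde f-S\tilde f)(x_I+hz)\,dz+\varepsilon\sum_{l:\,X_l\in I\cap K_i}\psi_{(X_l-x_I)/h}\frac{Y_l-\tilde f(X_l)}{g(X_l)}.$$

Condition on the first sample. The difference $Z_I^0-F_I$ has three parts.

1. *The bias.* Since $n'h\varepsilon^2=1$, its norm is $O(h^{-1}\int_{I\setminus K_i}|e|)$. After multiplication by $H$ and summation over the class, this is $O(\int_{U_i\setminus K_i}|e|)$. Its expectation is $o(1)$ by uniform integrability.

2. *The centred sum containing $(f-\tilde f)(X_l)$.* Since $|f-\tilde f|\le2M$, its second moment is $O(h^{-1}\int_I(f-\tilde f)^2)=O(\varepsilon h^{-1}\int_I|e|)$. By the Cauchy–Schwarz inequality, its expected norm averaged over the class is $O(\sqrt\varepsilon)$.

3. *The sum containing the $\xi_l$.* Given the design, these vectors are independent centred Gaussians. Their covariances $\hat\Gamma_I$ satisfy $\mathbb E\|\hat\Gamma_I-\mathbb E\hat\Gamma_I\|^2=O(\varepsilon^4n'h)=O(\varepsilon^2)$. Put $\gamma=(1+\delta)^{3/2}$ and $\varsigma_i^2=\gamma^2/\lambda_i$. By (3.7),
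$$\mathbb E\hat\Gamma_I\preceq\frac{1+\delta}{\lambda_i}\int_0^T\psi_z\otimes\psi_z\,dz\preceq\frac{1+\delta}{\lambda_i}PP^*\preceq\varsigma_i^2\,\mathrm{Id}.$$

Add to $Z_I^0$ a conditionally independent centred Gaussian vector with covariance $(\varsigma_i^2\mathrm{Id}-\hat\Gamma_I)_+$, and call the result $Z_I$. The total Gaussian covariance $\Sigma_I$ satisfies $\Sigma_I\succeq\varsigma_i^2\mathrm{Id}$ and $\|\Sigma_I-\varsigma_i^2\mathrm{Id}\|\le\|\hat\Gamma_I-\mathbb E\hat\Gamma_I\|$ in operator norm. Writing the Gaussian part as $\Sigma_I^{1/2}\zeta_I$, we obtain

$$Z_I=F_I+\varsigma_i\zeta_I+\rho_I,\qquad H\sum_I\mathbb E\|\rho_I\|=o(1). \tag{3.9}$$

The $\zeta_I$ are independent standard normal vectors of $V$, independent of the first sample.

*Step 5: a compound decision rule.* A *rule* is a Borel map $d:V\to\mathbb L^1(0,T)$. At noise level $\varsigma$, its risk at $F\in V$ is

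$$\mathsf r_d(F)=\mathbb E\,\frac1T\int_0^T\mathcal L\big(d(F+\varsigma\zeta)-F\big).$$

**Lemma 3.2 (Compound decisions).** *Fix $V$, $\mathcal L$ and $\varsigma,\delta,Q_2>0$. There are a constant $C'$ and, for each $m$, estimators $\hat F_1,\dots,\hat F_m$ based on $Z_1,\dots,Z_m$, with the following property. Suppose that $Z_k=F_k+\varsigma\zeta_k+\rho_k$, where the $F_k\in V$ are deterministic with $m^{-1}\sum\|F_k\|\le Q_2$, the $\zeta_k$ are independent standard normal, and the $\rho_k$ are arbitrary random vectors. Then*

$$\frac1m\sum_k\mathbb E\,\frac1T\int_0^T\mathcal L(\hat F_k-F_k)\le\inf_d\frac1m\sum_k\mathsf r_d(F_k)+\delta+C'\Big(m^{-1/2}+\frac1m\sum_k\mathbb E\|\rho_k\|\Big).$$

On $\mathcal E$ we have $h\sum_I\|G_I\|_1\le CT^s+C_\delta Q_1$. Since $|U_i|\to|K_i|>0$, the average of $\|F_I\|$ in each class is then bounded by a fixed $Q_2$, and the number of cells in the class tends to infinity. Apply the lemma to each class, conditionally on the first sample.

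Let $m_i$ be the total length of the good cells of class $i$, and let $\Pi_i$ be the empirical law of their $F_I$, with period $T$. Omit the indices with $m_i=0$. In the infimum use the $\mathbb L^p$ Bayes rule for $\Pi_i$, and on the other cells use $\mathcal L\le(2Q)^p$. With (3.9), this gives

$$\mathbb E\sum_i\sum_{I\subset U_i}h\int_0^T\mathcal L(\hat F_I-F_I)\le\mathbb E\sum_im_i\,\mathsf B(\Pi_i,\lambda_i/\gamma^2)+C_Q\delta+o(1). \tag{3.10}$$

For large $n$ we have $(1-\delta)|U_i|\le|K_i|$, so there are sets $A_i\subset K_i$ of measure $(1-\delta)m_i$. A difference of step $u\le\theta T$ meets at most one pattern of a tiling. For larger steps we use the triangle inequality. In both cases $(\sum_im_iD_{\Pi_i}(u)^\pi)^{1/\pi}\le D^*(u)$.

By (3.8), the scheme $(A_i,\lambda_i,\Pi_i^{1/\gamma,1})$ has cost at most $L+2\delta$. By (2.2) and (2.3), for every outcome of the first sample,

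$$\sum_im_i\,\mathsf B(\Pi_i,\lambda_i/\gamma^2)\le\frac{\gamma^p}{1-\delta}(L+2\delta)^{p_0}\mathcal C(g). \tag{3.11}$$

At points $x\in I\subset\bigcup_iU_i$ with $\chi_H(x)=1$, set

$$\check f(x)=S\tilde f(x)+\varepsilon\hat F_I((x-x_I)/h).$$

At these points $(\check f-f)/\varepsilon=(\hat F_I-G_I)((x-x_I)/h)$. The remaining points have measure at most $5\delta+o(1)$, and there we set $\check f=0$. Since $\mathcal L$ is bounded and Lipschitz, (3.7), (3.10) and (3.11) give (3.4).

*Proof of the lower bound.* This part holds for every density. Let $h=n^{-1/(2s+1)}$ and $\varepsilon=h^s$, and take a scheme with $\Phi(D)<L$.

Choose compact sets $K_i\subset A_i\cap(0,1)$ with $(1-\delta)|A_i|\le|K_i|<|A_i|$. Choose smooth functions $0\le\chi_i\le1$, equal to $1$ near $K_i$, whose supports are disjoint subsets of $(0,1)$ of measure at most $|A_i|$. With independent tilings $\bar F_i$, consider the prior

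$$f(x)=\varepsilon\sum_i\chi_i(x)\bar F_i(x/h).$$

We first show that $\mathbb P(f\in\mathcal B)\to1$. Put $D_n(u)=\varepsilon^{-1}\|\Delta_{hu}f\|_{\mathbb L^\pi(\mathbb R)}$. Since $\|f^{(m)}\|_\infty=O(\varepsilon h^{-m})$, the functions $D_n$ are uniformly Lipschitz and bounded by a fixed multiple of $\Lambda$. The same is true of $D$. For fixed $u$,

$$\varepsilon^{-1}\Delta_{hu}f(x)=\sum_i\chi_i(x)(\Delta_u\bar F_i)(x/h)+O(h).$$

If $\pi=\infty$, this gives $D_n(u)\le D(u)+O(h)$. If $\pi<\infty$, the variable $\int\chi_i^\pi(x)|\Delta_u\bar F_i(x/h)|^\pi dx$ has mean tending to $D_{\Pi_i}(u)^\pi\int\chi_i^\pi$, by periodicity. Its variance is $O(h)$, because a tiling has finite range of dependence.

In both cases $(D_n(u)-D(u))_+\to0$ in probability. The Lipschitz bound makes this convergence locally uniform, and domination by a multiple of $\Lambda$ gives $\Phi((D_n-D)_+)\to0$ in probability. The seminorm of $f$ is at most $\Phi(D_n)$, and $\|f\|_\infty=O(\varepsilon)$. This proves the claim.

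Truncating an estimator at the uniform bound $O(\varepsilon)$ of the prior does not increase its loss under the prior. So $\mathcal R_n$ is at least the Bayes risk minus $o(\varepsilon^p)$.

Let $T_i$ be the period of $\Pi_i$. For $x\in K_i$, let $I=I(x)$ be the interval of the grid $hT_i\mathbb Z$ that contains $x$, with left endpoint $x_I$. For large $n$, $\chi_i=1$ on all these intervals. Given the design, their patterns are independent, and each is observed in a separate Gaussian shift experiment with Gram matrix

$$\hat\Gamma_I=\Big(\varepsilon^2\sum_l(FF')\big((X_l-x_I)/h\big)\Big)_{F,F'}.$$

The Bayes risk is therefore at least

$$\varepsilon^p\sum_i\int_{K_i}T_i^{-1}\,\mathbb E\,\mathsf b_{\Pi_i}(\hat\Gamma_{I(x)})\,dx.$$

At a Lebesgue point $x$ of $g$, the entries of $\hat\Gamma_{I(x)}$ have means tending to $g(x)\int FF'$ and variances tending to zero. Continuity of $\mathsf b_{\Pi_i}$ and Fatou's lemma give

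$$\liminf_nn^{\alpha p}\mathcal R_n\ge\sum_i\int_{K_i}\mathsf B(\Pi_i,g(x))\,dx\ge(1-\delta)\,\mathrm{val}.$$

By (2.3),

$$\liminf_nn^{\alpha p}\mathcal R_n\ge L^{p_0}\mathcal C(g). \tag{3.12}$$

Together with Proposition 3.1(a), this shows that $\mathcal C(g)<\infty$ in the cases where the upper bound was proved. There remains case (i) with $1/g\notin\mathbb L^{q,v}$. There $\mathcal C(g)=\infty$ by the first inequality of (3.1), which is proved below directly from Definition 2.2, and (3.12) gives the result. □

**Proof of Theorem 3.2.** *Proof of the upper bound.* Combine (3.12) with Proposition 3.1(a). In particular, $0<\mathcal C(1)<\infty$.

*Proof of (3.2).* For $\pi=r=\infty$, and in the Slobodeckij convention, the cost equals $(\sum_i|A_i|l_i^\pi)^{1/\pi}$ with $l_i=\Phi(D_{\Pi_i})$. Let $\kappa_0=\sup\{\mathsf B(\Pi,1):\Phi(D_\Pi)\le1\}$. By (2.2),

$$\sup\{\mathsf B(\Pi,\lambda):\Phi(D_\Pi)\le l\}=\kappa_0\,l^{p_0}\lambda^{-\alpha p}.$$

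For fixed $(A_i,\lambda_i)$, Hölder's inequality and its equality case show that the supremum of the values at cost at most one is $\kappa_0(\sum_i|A_i|\lambda_i^{-q})^{\alpha p/q}$. The supremum of these sums is $\int g^{-q}$. Taking $g=1$ identifies $\kappa_0=\mathcal C(1)$.

Now let $\pi=p$, so that $q=p/2$. Put $\Pi_i'=\Pi_i^{\sqrt{\lambda_i},1}$ and $x_i=|A_i|\lambda_i^{-p/2}$. Then

$$\frac{\mathrm{val}}{\mathrm{cost}^{p_0}}=\frac{\sum_ix_i\,\mathsf B(\Pi_i',1)}{\Phi\big((\sum_ix_iD_{\Pi_i'}^p)^{1/p}\big)^{p_0}}.$$

Let $\Psi(x)$ be the supremum of the right-hand side over all finite families $(x_i,\Pi_i')$ with $\sum x_i=x$ and nonzero denominator. By homogeneity, $\Psi(x)=x^{1-p_0/p}\Psi(1)$.

Suppose that $\sum|A_i|\lambda_i^{-p/2}=x$. Then any family $(x_j,\Pi_j')$ of total weight $x$ is realized by a scheme, obtained by splitting every $A_i$ in the proportions $x_j/x$. Hence $\mathcal C(g)=\Psi(1)(\int g^{-p/2})^{1-p_0/p}$, which is (3.2).

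*Proof of the lower bound.* For $\pi=p$ it follows from (3.2), since $v=q$. Let $\pi\ne p$. Then $r_*=r$ and $c_1:=1/2-q/\pi\ne0$.

Take finitely many disjoint sets $A_k\subset\{g\le2^{-k}\}$ of positive measure, indexed by distinct integers. Put $z_k=2^k|A_k|^{1/q}$ and $\beta_k=z_k^{v/r}$. Define $a_k,t_k$ by

$$a_k^2t_k=2^k,\qquad|A_k|^{1/\pi}a_k=\beta_kt_k^s.$$

With $c_2=q/\pi-v/r$, these equations give

$$|A_k|a_k^p=z_k^v,\qquad t_k^{s+1/2}=2^{c_1k}z_k^{c_2}.$$

Group the indices by the value of $\lfloor\log_2t_k\rfloor$. If $c_2=0$, the groups have bounded size. If $c_2\ne0$, then within a group $z_k$ is comparable to a fixed multiple of $2^{-c_1k/c_2}$. In either case the sum of $z_k^v$ over a group is at most $C$ times its largest term. Keep one index with largest $z_k$ in each group, and let $\Sigma\ge c\sum_kz_k^v$ be the sum of $z_k^v$ over the retained indices.

The retained triples $(A_k,2^{-k},\Pi_0^{a_k,t_k})$ form a scheme of value $\mathsf B(\Pi_0,1)\Sigma$. It has $D\le C\sum_k\beta_kt_k^s\Lambda(\cdot/t_k)$, so its cost is at most $C\Sigma^{1/r}$ by (2.1). Thus

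$$\mathcal C(g)\ge c\,\Sigma^{1-p_0/r}\ge c\,\|z\|_{\ell^v}^{\alpha p}.$$

If $g>0$ almost everywhere, take $A_k=\{2^{-k-1}<g\le2^{-k}\}$ and exhaust the indices. Otherwise take the single set $A_k=\{g=0\}$ and let $k\to\infty$. □

**Proof of Theorem 3.3.** We use three consequences of regular variation (Bingham, Goldie and Teugels, 1987, Section 1.5).

- The sequence $h_n$ exists, and $h_{n'}/h_n\to x^{-1/(2s'+1+\sigma)}$ whenever $n'/n\to x>0$.
- As $h\to0$, $g(hy)/g(h)\to y^\sigma$ uniformly on every interval $(0,T]$.
- For $0<\sigma'<\sigma$, Potter's bound and the lower bound on $g$ away from $0$ give, for small $h$,
$$g(hy)\ge c_{g,\sigma'}\,g(h)\,y^{\sigma'},\qquad 1/2\le y\le1/h. \tag{3.13}$$

*Proof of the upper bound.* Split the sample as in Step 1 and use Proposition 3.1(b). Now put $h=h_{n'}$, $\varepsilon=h^{s'}$ and $e=(f-\tilde f)/\varepsilon$. Then

$$g_n(y):=n'h\varepsilon^2g(hy)\to y^\sigma\quad\text{uniformly on every }(0,T].$$

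On $(Qh,1]$ we take $\hat f=\tilde f$, and on $[0,Qh]$ we use the projection in (3.3). By (2.4), it suffices to construct, for each $\delta\in(0,1/10)$, an estimator with

$$\mathbb E\int_0^Q\mathcal L\big((\check f-f)(hy)/\varepsilon\big)dy\le\mathcal K_\sigma(L+2\delta)+C_Q\delta+o(1). \tag{3.14}$$

Let $T\ge2Q$ and $H=Th$. Apply Lemma 3.1 with $\chi_H=\chi(\cdot/H)$, where $\chi$ is now smooth with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and zero on $[1-\delta,\infty)$. For $y\ge0$ write

$$G(y)=\varepsilon^{-1}\big(\chi_H(f-S\tilde f)\big)(hy)=\varepsilon^{-1}w(hy)+R(y).$$

Since $\varepsilon h^{1/\pi}=h^s$, the first term has seminorm $|\cdot|_*$ at most $L+\delta$.

Choose $Q_1$, independently of $T$, so that the event $\mathcal E=\{\|e\|_p^p\le Q_1^ph\}$ has probability at least $1-\delta$. On $\mathcal E$ we have $\int_0^H|e|\le Q_1H$, so $R$ satisfies (3.5). Hence $|R|_*\le C_\delta Q_1T^{-s'}$, and we fix $T$ so that this is at most $\delta$. On $\mathcal E$, the function $G$ then belongs to

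$$\mathcal G=\{G:\ G=0\text{ on }[T,\infty),\ |G|_*\le L+2\delta\}.$$

The class $\mathcal G$ is bounded in $\mathbb L^\pi$, because $\Delta_uG=G$ for $u\ge T$. By the Besov embedding it is totally bounded in the supremum norm. Its smooth elements are dense in it, since $G\mapsto\int\varphi_\kappa(z)G(\cdot+z)dz$ maps $\mathcal G$ into itself. Choose a finite $\eta$-net $\mathcal F\subset\mathcal G$ of smooth functions.

Let $\psi$ be the vector of functions forming an orthonormal basis of the span of $\mathcal F$ in $\mathbb L^2((0,T),y^\sigma dy)$. Put $\vartheta(G)=\int\psi G\,y^\sigma dy$. On $\mathcal F$, the experiment $\vartheta(F)+\zeta$ has the Gram matrix of Definition 2.3. By the minimax theorem for a finite parameter set, some rule $d$ has $\mathbb L^p$ risk at most $\mathcal K_\sigma(L+2\delta)+\delta$ on $\mathcal F$.

For the bounded loss $\int_0^T\mathcal L(d-F)$, we may take $d$ Lipschitz at the price of another $\delta$, as in the proof of Lemma 3.2. If $\|G-F\|_\infty\le\eta$, the laws of $\vartheta(G)+\zeta$ and $\vartheta(F)+\zeta$ are within $C_{T,\sigma}\eta$ in total variation. Taking $\eta$ small in terms of $Q,T,\sigma,\delta$, we get

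$$\sup_{G\in\mathcal G}\mathbb E\int_0^T\mathcal L\big(d(\vartheta(G)+\zeta)-G\big)\le\mathcal K_\sigma(L+2\delta)+3\delta.$$

From the second sample compute

$$Z^0=\varepsilon\sum_l\psi(X_l/h)\chi_H(X_l)\big(Y_l-S\tilde f(X_l)\big).$$

Condition on a first sample in $\mathcal E$. The signal part of $Z^0$ is $\varepsilon^2\sum_l(\psi G)(X_l/h)$. Its mean is $\int\psi Gg_n=\vartheta(G)+o(1)$ and its variance is $O(\varepsilon^2)$, uniformly on $\mathcal G$. The conditional covariance of the Gaussian part converges in mean square to $\int\psi\psi^\top\chi(y/T)^2y^\sigma dy\preceq\mathrm{Id}$.

Adding noise as in Step 4 produces $Z=\vartheta(G)+\zeta+\rho$ with $\mathbb E\|\rho\|=o(1)$. The estimator $\check f=S\tilde f+\varepsilon\,d(Z)(\cdot/h)$ on $[0,Qh]$ then satisfies (3.14).

*Proof of the lower bound.* Let $h=h_n$ and $\varepsilon=h^{s'}$, and take a prior $\Pi$ from Definition 2.3. For large $n$, all the functions $\varepsilon F(\cdot/h)$ belong to $\mathcal B$. Their Gram matrix given the design has entries $\varepsilon^2\sum_l(FF')(X_l/h)$, which converge in probability to $\int FF'y^\sigma dy$. Continuity of $\mathsf b_\Pi$ gives

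$$\liminf_nh_n^{-s'p-1}\mathcal R_n\ge\mathcal K_\sigma(L).$$

This constant is positive by a two-point prior, and finite by Proposition 3.1(b). □

## 4 Appendix: proofs of the Proposition and the technical Lemmas

Call a set $E$ *$\lambda$-covered* if every dyadic interval $I\subset[0,1]$ that meets $E$ satisfies $|I\cap\{g\ge\lambda\}|\ge|I|/2$.

**Lemma 4.1.** *Let $p_0<b<\pi$. There exist $p'>p$ and, for each $f\in\mathcal B$, functions $u_j\ge0$ with $\|(\|u_j\|_\pi)_{j\in\mathbb Z}\|_{\ell^r}\le C$, such that the following holds. Let $\lambda,\mu,\beta>0$, and let $E$ be $\lambda$-covered with $|E|\le\mu$. Define $a,t>0$ and $j_0\in\mathbb Z$ by*

$$n\lambda a^2t=1,\qquad\mu^{1/\pi}a=\beta t^s,\qquad t/2<2^{-j_0}\le t.$$

*Then there is an estimator on $E$ with $|\tilde f|\le M$ such that, for all $f\in\mathcal B$ and $m\in\{p,p'\}$,*

$$\mathbb E\int_E|\tilde f-f|^m\le C\mu a^m\Big(1+\big(\|u_{j_0}\|_{\mathbb L^\pi(E)}/\beta\big)^b\Big).$$

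*Moreover, $\mu a^p=(\mu^{1/q}/(n\lambda))^{\alpha p}\beta^{p_0}$.*

**Proof.** The last identity follows by solving for $a$. Choose $\eta\in(0,s)$ so small that $p'=b(2s+1)/(1+2\eta)$ exceeds $p$.

For $j\ge0$ and $x$ in a dyadic interval $I$ of length $2^{-j}$, let

$$o_j(x)=\inf_{\mathsf p}|I|^{-1}\int_I|f-\mathsf p|,$$

where the infimum is over polynomials of degree less than $N$. By (F1) and Taylor's formula, $\|o_j\|_\pi\le C\omega_N(f,2^{-j})$. Set $o_{-1}=M$, and $o_j=0$ for $j<-1$. By (F3), the functions

$$u_j=\sum_{l\ge0}2^{-\eta l}2^{(j+l)s}o_{j+l}$$

have the required norm bound.

Fix $x\in E$. For $j\ge0$, let $I\ni x$ be as above and $I'=I\cap\{g\ge\lambda\}$. Let $K_I$ be the kernel of the $\mathbb L^2(I')$ projection onto polynomials of degree less than $N$. Since $|I'|\ge|I|/2$, the Remez inequality gives $\sup_I\mathsf p^2\le C|I|^{-1}\int_{I'}\mathsf p^2$ for these polynomials. Hence $|K_I|\le C2^j$ on $I\times I$. Define

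$$P_j=\int_{I'}K_I(x,y)f(y)\,dy,\qquad\hat P_j=\frac1n\sum_{l:\,X_l\in I'}\frac{K_I(x,X_l)Y_l}{g(X_l)},$$

and put $P_j=\hat P_j=0$ for $j<0$. The kernels reproduce polynomials. So $d_j=P_{j+1}-P_j$ satisfies $|d_j|\le Co_j(x)$, and $P_j\to f(x)$ at Lebesgue points of $f$.

Put $\Xi_j=\hat P_j-P_j$ and $\varsigma_j=(2^j/(n\lambda))^{1/2}$. For $m\ge2$, each summand of $n\hat P_j$ has $m$-th absolute moment at most $C_m(2^j/\lambda)^{m-1}$. Rosenthal's inequality gives

$$\mathbb E|\Xi_j|^m\le C_m(\varsigma_j^m+\varsigma_j^{2m-2})\le C_m\varsigma_j^m\qquad\text{if }\varsigma_j\le1. \tag{4.1}$$

Let $j_1$ be the largest integer with $\varsigma_{j_1}\le1$. Put

$$\tau_j=2^{\eta(j-j_0)}\varsigma_j\asymp a\,2^{(j-j_0)(1/2+\eta)},\qquad \mathrm{st}(z,\tau)=\operatorname{sign}(z)(|z|-\tau)_+.$$

If $j_1<j_0$, set $\tilde f(x)=0$. Otherwise let $\tilde f(x)$ be the truncation to $[-M,M]$ of

$$\hat P_{j_0}+\sum_{j_0\le j<j_1}\mathrm{st}(\hat P_{j+1}-\hat P_j,\tau_j).$$

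We have $|\mathrm{st}(d+z,\tau)-d|\le\min(|d|,2\tau)+(|z|-\tau)_+$ and $(|z|-\tau)_+\le|z|(|z|/\tau)^{1/\eta}$. By (4.1), the $\mathbb L^{p'}(\mathbb P)$ norm of $(|\Xi_{j+1}-\Xi_j|-\tau_j)_+$ is at most $Ca2^{-(j-j_0)/2}$. Summing over the levels gives, for $j_0\le j\le j_1$,

$$\|\tilde f(x)-f(x)\|_{\mathbb L^{p'}(\mathbb P)}\le C\Big(\tau_j+\sum_{i\ge j}o_i(x)\Big).$$

The same bound holds for every other $j\ge j_0$, because then $\tau_j>1$ and the error is at most $2M$.

For $j=j_0+l$, the right-hand side is at most

$$C\big(a2^{l(1/2+\eta)}+t^s2^{-l(s-\eta)}u_{j_0}(x)\big).$$

Choose $l\ge0$ with $2^{l(s+1/2)}\asymp1+t^su_{j_0}(x)/a$. This gives

$$\mathbb E|\tilde f(x)-f(x)|^{p'}\le Ca^{p'}\big(1+t^su_{j_0}(x)/a\big)^b.$$

Integrate over $E$, using Hölder's inequality and $t^s/a=\mu^{1/\pi}/\beta$. This proves the case $m=p'$. The case $m=p$ follows from $z^p\le1+z^{p'}$ for $z\ge0$. □

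**Proof of Proposition 3.1.** *Part (a).* For $k\ge0$, let $O_k$ be the union of the dyadic intervals with $|I\cap\{g<2^{-k}\}|>|I|/2$. These sets decrease with $k$. Summing over maximal intervals gives $|O_k|\le2|\{g<2^{-k}\}|$. The sets $E_0=[0,1]\setminus O_0$ and $E_k=O_{k-1}\setminus O_k$ partition $[0,1]$ up to a null set, and $E_k$ is $2^{-k}$-covered.

For a small $\eta'>0$, put

$$z_k=\sup_{l\ge0}2^{-\eta'|k-l|}2^l|E_l|^{1/q},\qquad\bar z=\|z\|_{\ell^v},\qquad y_k=(z_k/\bar z)^v.$$

Then $\sum y_k=1$ and $2^{-\eta'}\le z_{k+1}/z_k\le2^{\eta'}$. Also $\bar z\le C\|1/g\|_{q,v}$, where the term $l=0$ is controlled because $|\{g<2\}|\ge1/2$.

Fix $p_0<b<\min(\pi,r_*)$. Apply Lemma 4.1 on $E_k$ with

$$\lambda_k=2^{-k},\qquad\mu_k=(2^{-k}z_k)^q,\qquad\beta_k=y_k^{1/r_*}.$$

Call the resulting parameters $a_k,t_k,j_k$. They satisfy

$$\mu_ka_k^p=(\bar z/n)^{\alpha p}y_k,\qquad t_k^{s+1/2}=n^{-1/2}\,2^{k(1/2-q/\pi)}z_k^{q/\pi}/\beta_k.$$

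We claim that $x_k=\|u_{j_k}\|_{\mathbb L^\pi(E_k)}$ satisfies $\|x\|_{\ell^{r_*}}\le C$.

- If $\pi\ne p$, then $q/\pi\ne1/2$. For $\eta'$ small enough, depending only on the fixed parameters, the increments of $\log t_k$ have a constant sign and are bounded away from zero. Each integer therefore occurs at most $C$ times among the $j_k$, and the claim follows from Lemma 4.1.
- If $\pi=p$, then $q/\pi=v/r_*=1/2$, so $t_k$ does not depend on $k$. The claim follows because the $E_k$ are disjoint.

Lemma 4.1 and Hölder's inequality now give, for every $k_0\ge0$,

$$\sum_{k\ge k_0}\mathbb E\int_{E_k}|e|^p\le C\bar z^{\alpha p}\sum_{k\ge k_0}\big(y_k+y_k^{1-b/r_*}x_k^b\big)\le C\bar z^{\alpha p}\Big(\sum_{k\ge k_0}y_k\Big)^{1-b/r_*}.$$

For $k_0=0$ this is the risk bound. As $k_0\to\infty$, the right-hand side tends to zero uniformly in $n$ and $f$. For fixed $k$, the number $n^\alpha a_k$ does not depend on $n$, so $\mathbb E\int_{E_k}|e|^{p'}$ is uniformly bounded. These two facts give uniform integrability.

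*Part (b).* We may assume that $p_0<\pi$ and $1/q<\sigma$. Indeed, if $p_0\ge\pi$, use (F4) with $\pi_1$ such that $(2s_1+1)\pi_1=(2s'+1)\pi_1+2$ is slightly larger than $p$. This leaves $s'$ unchanged and makes $1/q$ positive and as small as we wish.

Fix $\sigma'\in(1/q,\sigma)$ and write $h=h_n$. For $k\ge0$, let $E_k=[2^kh,2^{k+1}h)\cap[0,1]$. If a dyadic interval meets $E_k$, its right half lies in $[2^{k-1}h,1]$. By (3.13), $E_k$ is $\lambda_k$-covered with $\lambda_k=c_{g,\sigma'}g(h)2^{(k-1)\sigma'}$.

Apply Lemma 4.1 with $\mu_k=2^kh$ and $\beta_k=1$. Since $\alpha p(1/q+2s'+1)=s'p+1$, we have, uniformly in $k$,

$$\mu_ka_k^p=O\big(h^{s'p+1}2^{-k\alpha p(\sigma'-1/q)}\big).$$

Thus $h^{-1}\mathbb E\int_{E_k}|e|^p$ is bounded by a summable geometric sequence. For each fixed $k$, $h^{-1}\mathbb E\int_{E_k}|e|^{p'}=O(1)$.

On $[0,h)$, use the truncation of $\hat P_j$, built with $\lambda_0$ on $I=[0,2^{-j})$, where $h\le2^{-j}<2h$. This is possible because $g\ge\lambda_0$ on the right half of $I$. By (F4) and (F1), the bias is at most $C\inf_{\mathsf p}\|f-\mathsf p\|_{\mathbb L^\infty(I)}\le Ch^{s'}$. By (4.1), the stochastic error is $O(h^{s'})$ in $\mathbb L^{p'}(\mathbb P)$. So $h^{-1}\mathbb E\int_0^h|e|^{p'}=O(1)$, and both assertions follow. □

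**Proof of Lemma 3.1.** Write $\omega(t)=\omega_N(f,t)$. By (F3), $\omega(t)\le Ct^s$. With $\varphi$ as in Step 3, define $S_t$ by

$$f-S_tf=\int\varphi(z)\,\Delta_{tz}f\,dz.$$

Then $S_tf(x)=\int\phi_0(z)f(x+tz)dz$ for a fixed $\phi_0\in C_c^\infty(0,N)$. We have $\|f-S_tf\|_\pi\le\omega(t)$, and (F1) gives $\|(S_tf)^{(N)}\|_\pi\le Ct^{-N}\omega(t)$. Using the first bound for $u>t$ and the second for $u\le t$,

$$\|\Delta_u(f-S_tf)\|_\pi\le\|\Delta_uf\|_\pi+C\omega(t)\Lambda(u/t).$$

We make the error term small by averaging over many scales. Let $J\ge1$, $0<\tau\le\theta$, $t_j=2^{-j}\tau H$ and $S=J^{-1}\sum_{j=1}^JS_{t_j}$. This operator has the required form. On $[0,1-\delta H/2]$, the function $f^\circ=f-Sf$ satisfies

$$\|f^\circ\|_\pi\le C(\tau H)^s,\qquad\|\Delta_uf^\circ\|_\pi\le\|\Delta_uf\|_\pi+\frac CJ\sum_{j=1}^J\omega(t_j)\Lambda(u/t_j). \tag{4.2}$$

It follows that $\|w\|_\pi\le C(\tau H)^s$ and $\omega_N(f^\circ,u)\le C\min(u,\tau H)^s$. Insert the bound $\min(t,\tau H)^s\le t^{sm/N}(\tau H)^{s-sm/N}$ into (F2). For $u\le\theta H$ this yields

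$$\omega_m(f^\circ,u)\le Cu^{sm/N}(\tau H)^{s-sm/N},\qquad0\le m\le N, \tag{4.3}$$

where the cases $m=0$ and $m=N$ come directly from (4.2).

For $u\le\theta H$, a nonzero difference of $w$ involves only points of $[0,1-\delta H/2]$. Leibniz's formula for differences and (4.3) give

$$\|\Delta_uw\|_\pi\le\|\Delta_uf^\circ\|_\pi+C_\delta\sum_{k=1}^N(u/H)^k\omega_{N-k}(f^\circ,u)\le\|\Delta_uf^\circ\|_\pi+C_\delta\tau^{s/N}H^s(u/H)^{s+1-s/N}.$$

The same formula at order one, with (4.3) for $m=0,1$, proves the bound on $\Delta_u^1w$.

After enlarging $C_\delta$ to cover $u>\theta H$, we have for all $u>0$

$$\Omega(u)\le\|\Delta_uf\|_\pi1_{\{u\le\theta H\}}+\frac CJ\sum_{j=1}^J\omega(t_j)\Lambda(u/t_j)+C_\delta\tau^{s/N}H^s\min(u/H,1)^{s+1-s/N}.$$

Apply $\Phi$ to each term.

- The first contributes at most $L+CH^s$, where $CH^s$ accounts for the range $t>1$.
- The second contributes at most $C/J$, by (2.1) and (F3).
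- The third contributes at most $C_\delta\tau^{s/N}$, because its exponent exceeds $s$.

These constants do not depend on $J$ or $\tau$. Choose $J$ large, $\tau$ small, and then $H$ small. □

**Proof of Lemma 3.2.** The set $\mathcal P$ of probability measures on $V$ with first absolute moment at most $Q_2$ is weakly compact. It contains the empirical law $\nu$ of $F_1,\dots,F_m$.

The functions $\mathsf r_d$ are bounded and Lipschitz, uniformly in $d$. Indeed, $\mathcal L$ is bounded and Lipschitz, and Gaussian laws with a common covariance are Lipschitz in their means for total variation. Hence

$$\mathsf d_1(\nu',\nu'')=\sup_d\Big|\int\mathsf r_d\,d\nu'-\int\mathsf r_d\,d\nu''\Big|$$

is weakly continuous on $\mathcal P^2$.

For laws $\mu,\mu'$ with characteristic functions $\hat\mu,\hat\mu'$, put $\mathsf d_2(\mu,\mu')=\mathbb E|\hat\mu(\zeta)-\hat\mu'(\zeta)|$. Let $\mathcal N$ be the law of $\varsigma\zeta$. The function $\mathsf d_2(\nu'*\mathcal N,\nu''*\mathcal N)$ is a weakly continuous metric on $\mathcal P$, since $\hat{\mathcal N}$ has no zeros. By compactness there is $\eta>0$ such that

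$$\mathsf d_2(\nu'*\mathcal N,\nu''*\mathcal N)\le3\eta\quad\Longrightarrow\quad\mathsf d_1(\nu',\nu'')\le\delta/3.$$

Take a finite $\eta$-net $(\nu_j)$ of $\mathcal P$ for this metric. For each $j$, choose a Lipschitz rule $d_j$ whose Bayes risk under $\nu_j$ is within $\delta/3$ of the infimum. Such rules exist because the loss is bounded and Lipschitz, and every Borel map $V\to\mathbb L^1(0,T)$ is a limit of Lipschitz maps in probability under any given Borel law.

Let $\mu_m$ be the empirical law of the $Z_k$. Choose $\hat\jmath$ to minimize $\mathsf d_2(\mu_m,\nu_j*\mathcal N)$, and set $\hat F_k=d_{\hat\jmath}(Z_k)$. Write $\epsilon_m=m^{-1/2}+m^{-1}\sum_k\mathbb E\|\rho_k\|$. Removing the $\rho_k$ by the Lipschitz property and then bounding variances, we get

$$\mathbb E\,\mathsf d_2(\mu_m,\nu*\mathcal N)+\mathbb E\max_j\Big|\frac1m\sum_k\frac1T\int_0^T\mathcal L\big(d_j(Z_k)-F_k\big)-\int\mathsf r_{d_j}\,d\nu\Big|\le C'\epsilon_m.$$

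Outside an event of probability at most $C'\epsilon_m/\eta$, we have $\mathsf d_2(\mu_m,\nu*\mathcal N)\le\eta$. Then $\mathsf d_2(\nu_{\hat\jmath}*\mathcal N,\nu*\mathcal N)\le3\eta$, so $\mathsf d_1(\nu_{\hat\jmath},\nu)\le\delta/3$ and

$$\int\mathsf r_{d_{\hat\jmath}}\,d\nu\le\inf_d\int\mathsf r_d\,d\nu+\delta.$$

On the exceptional event the loss is bounded. Taking expectations and enlarging $C'$ proves the lemma. □
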